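# A Short Convergence Proof for the Quasi-Monte Carlo Simulation of Discrete Time Markov Chains

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of the error bound of Lécot and Tuffin for the simulation of a Markov chain by sorted paths driven by a $(t,2)$-sequence. The assumptions are theirs: in particular, the states are integers, and each cumulative transition probability has variation at most one as a function of the starting state. The proof compares one step of the algorithm with one exact step of the chain, started from a well chosen subsample of the paths. A single summation by parts then controls both the inherited error and the error of subsampling.

**Key words:** Markov Chains, Quasi-Monte Carlo, Discrepancy

## 1 Introduction

This note is concerned with the accuracy of a quasi-Monte Carlo (QMC) method for computing the transient distributions of a Markov chain.

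Let $(Y_n)_{n\in\mathbb N}$ be a time homogeneous chain on a discrete set $E$, with initial distribution $\mu$ and transition matrix $P=(p(i,j))$. When $E$ is large, the law $\mu P^n$ of $Y_n$ is usually estimated from simulated paths. Monte Carlo methods move these paths independently, whereas QMC methods move them with evenly spread deterministic points.

We need two definitions from [Nie92]. Let $b\ge2$ and $0\le t\le q$ be integers. A *$(t,q,2)$-net in base $b$* is a family of $b^q$ points of $[0,1)^2$ with the following property: whenever $B$ and $M$ are nonnegative integer powers of $b$ with $BM=b^{q-t}$, each rectangle

$$\Big[\frac rB,\frac{r+1}B\Big)\times\Big[\frac sM,\frac{s+1}M\Big),\qquad 0\le r<B,\quad 0\le s<M,$$

contains exactly $b^t$ of the points. A sequence $\mathbf x_0,\mathbf x_1,\ldots$ is a *$(t,2)$-sequence in base $b$* if $\{\mathbf x_p: nb^q\le p<(n+1)b^q\}$ is such a net for all $n\ge0$ and $q\ge t$. The case $q=t$ imposes no condition.

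Lécot and Tuffin [LT04] proposed to advance $L=b^q$ paths together with such a sequence, sorting them before every step. Under a variation condition on $P$, their Proposition 1 shows that each step adds at most $2b^{-\lfloor(q-t)/2\rfloor}$ to the error. The method was later randomized [LLT08] and extended to multidimensional state spaces [ELLN10] and to particle filtering [GC15]. A recent review of convergence results is included in [HO26].

The proof in [LT04] splits the error into two terms and makes a separate variation estimate for each. The inherited error is bounded by Koksma's inequality. The new error is written as the error of a two-dimensional quadrature, identified with the local discrepancy of the region under a graph, and bounded by a result of [Lec96] on such regions. The most elementary treatment known to us is the worst-case analysis for stratified points in [LLT08]. It keeps the same splitting, and bounds the new error by counting the grid squares met by the boundary of the region. Boundary estimates also underlie the recent mean square bounds of [DDPZ26].

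Here we show that the second variation estimate is unnecessary. We cut the sorted paths into blocks and keep, from each block, the state most likely to jump below a given level. Up to rounding, the algorithm sends no more mass below that level than the exact chain would send from this subsample. Moreover, *any* choice of one state per block is close to the full sample, whatever the matrix $P$ is. The subsample can therefore be compared directly with $\mu P^n$. We need no quadrature, no count of boundary cells and no sum of oscillations, and the hypothesis on $P$ enters at only one place.

The ingredients are classical. Lemma 1 below is the discrete form of Koksma's inequality (see [Nie92] and [LT04, Lemma 2]), and we include its proof. Bracketing by extreme values on the cells of a grid is a standard device for nets, as in [Lec96]. Keeping one state from each block of a sorted sample is the principle of Kitagawa's stratified resampling [Kit96]; see also [GCW19]. Our contribution is to read the bracket as an exact transition from such a resampled set.

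Section 2 recalls the algorithm. Section 3 contains the complete proof, which relies on no cited result. Section 4 concludes.

## 2 The Method

We use the setting of [LT04]. The state space $E$ is $\{1,\ldots,N\}$, $\mathbb N$ or $\mathbb Z$. Let $X=\{\mathbf x_0,\mathbf x_1,\ldots\}$ be a $(t,2)$-sequence in base $b$, let $L:=b^q$ with $q\ge t$, and write $X^n:=\{\mathbf x_p:nL\le p<(n+1)L\}$. For all $n\ge0$ and $0\le\ell<L$, it is assumed that

$$\text{exactly one point of }X^n\text{ has its first coordinate in }\Big[\frac\ell L,\frac{\ell+1}L\Big). \tag{1}$$

Call $y_\ell^n$ the second coordinate of that point. It is also assumed that

$$y_\ell^n\ne0\quad\text{if }E=\mathbb Z. \tag{2}$$

These are conditions (1) and (2) of [LT04].

At time $n$ the paths occupy a family $I^n$ of states $i_0^n,\ldots,i_{L-1}^n$. With $\delta_i$ the unit mass at $i$, the estimate of $\mu P^n$ is

$$\mu^n:=\frac1L\sum_{0\le\ell<L}\delta_{i_\ell^n}.$$

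The initial family $I^0$ is arbitrary. Two operations lead from $I^n$ to $I^{n+1}$.

- *Sorting.* The paths are relabeled so that
$$i_0^n\le\cdots\le i_{L-1}^n. \tag{3}$$
- *Transition.* The state $i_\ell^{n+1}$ is the unique $j\in E$ such that
$$\sum_{h<j}p(i_\ell^n,h)\le y_\ell^n<\sum_{h\le j}p(i_\ell^n,h).$$
Such a $j$ exists because $y_\ell^n<1$ and (2) holds.

For $i,k\in E$, put $g_k(i):=\sum_{j<k}p(i,j)$. The transition rule then says that

$$i_\ell^{n+1}<k\iff y_\ell^n<g_k(i_\ell^n). \tag{4}$$

## 3 Convergence

Let $F_k:=\{i\in E:i<k\}$. For probability distributions $\nu$ and $\lambda$ on $E$, put

$$\|\nu-\lambda\|:=\sup_{k\in E}|\nu(F_k)-\lambda(F_k)|.$$

The error at time $n$ is the *star discrepancy* $D^\star(I^n,\mu P^n):=\|\mu^n-\mu P^n\|$. For $u:E\to\mathbb R$, we write $\lambda u:=\sum_i\lambda\{i\}u(i)$ and define the *variation*

$$V(u):=\sum_{i\in E'}|u(i+1)-u(i)|,\qquad E':=\{i\in E:i+1\in E\}.$$

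**Lemma 1** *If $\nu,\lambda$ are probability distributions on $E$ and $V(u)<\infty$, then*
$$|\nu u-\lambda u|\le V(u)\,\|\nu-\lambda\|.$$

*Proof.* There is a constant $c$ such that

$$u=c+\sum_{i\in E'}\big(u(i)-u(i+1)\big)1_{F_{i+1}},$$

because the series converges uniformly and has the same increments as $u$. Integrate term by term against $\nu-\lambda$. The constant disappears, and the term of index $i$ is at most $|u(i)-u(i+1)|\,\|\nu-\lambda\|$ in absolute value. □

We can now prove Proposition 1 of [LT04].

**Proposition 1** *In the setting of Section 2, suppose that $V(g_k)\le1$ for every $k\in E$, that is,*

$$\sum_{i\in E'}\Big|\sum_{j<k}p(i+1,j)-\sum_{j<k}p(i,j)\Big|\le1.$$

*Then, for all $q\ge t$ and $n\ge0$,*

$$D^\star(I^n,\mu P^n)\le D^\star(I^0,\mu)+2nb^{-\lfloor\frac{q-t}2\rfloor}. \tag{5}$$

*Proof.* Put $B:=b^{\lfloor(q-t)/2\rfloor}$, $M:=b^{\lceil(q-t)/2\rceil}$ and $d_n:=\|\mu^n-\mu P^n\|$. Fix $n\ge 0$ and $k\in E$. Cut the sorted list (3) into $B$ consecutive blocks of equal length. Among the states of block $r$, choose a state $j_r$ at which $g_k$ is largest, and let

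$$\nu:=\frac1B\sum_{0\le r<B}\delta_{j_r}.$$

Let $h\in E$. By (3), every block, with at most one exception, lies wholly inside or wholly outside $F_h$. Such a block contributes equally to $\nu(F_h)$ and to $\mu^n(F_h)$. The exceptional block contributes a number in $[0,1/B]$ to each. Hence

$$\|\nu-\mu^n\|\le\frac1B. \tag{6}$$

By (1), block $r$ is moved by the points of $X^n$ whose first coordinate lies in $[r/B,(r+1)/B)$. Since $X^n$ is a net, their second coordinates are shared equally among the $M$ intervals $[s/M,(s+1)/M)$. So the proportion of them below any $z\in[0,1]$ is within $1/M$ of $z$. By (4), a path of block $r$ lands in $F_k$ only if $y_\ell^n<g_k(j_r)$. Averaging over the blocks gives

$$\mu^{n+1}(F_k)\le\nu g_k+\frac1M. \tag{7}$$

Subtract $(\mu P^{n+1})(F_k)=(\mu P^n)g_k$, apply Lemma 1 to $g_k$, and use (6):

$$\mu^{n+1}(F_k)-(\mu P^{n+1})(F_k)\le\|\nu-\mu P^n\|+\frac1M\le d_n+\frac1B+\frac1M. \tag{8}$$

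Now choose each $j_r$ to minimize $g_k$ in its block. Inequality (6) still holds, and a path of block $r$ lands in $F_k$ whenever $y_\ell^n<g_k(j_r)$. Thus (7) becomes $\mu^{n+1}(F_k)\ge\nu g_k-1/M$, and (8) holds with the sign of its left side reversed.

Taking the supremum over $k$ gives $d_{n+1}\le d_n+1/B+1/M\le d_n+2/B$, which yields (5). □

The convergence of the estimators in [LT04, Corollary 1] follows.

**Corollary 1** *Under the assumptions of Proposition 1, let $V(u)<\infty$ and $n\ge1$. Then both*

$$\big|\mu^nu-\mathbb E\,u(Y_n)\big|\qquad\text{and}\qquad\Big|\frac1n\sum_{m=1}^n\big(\mu^mu-\mathbb E\,u(Y_m)\big)\Big|$$

*are at most $V(u)\big(D^\star(I^0,\mu)+2nb^{-\lfloor(q-t)/2\rfloor}\big)$. For fixed $b$, $t$ and $n$, they tend to zero as $L\to\infty$, provided that $D^\star(I^0,\mu)\to0$.*

*Proof.* We have $\mathbb E\,u(Y_m)=(\mu P^m)u$. Lemma 1 and (5) give the bound at each time $m\le n$, hence also for the average. □

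**Remark.** Suppose only that $\Lambda:=\sup_kV(g_k)$ is finite. The sole change in the proof is a factor $\Lambda$ in front of $\|\nu-\mu P^n\|$ in (8), so that

$$d_{n+1}\le\Lambda\Big(d_n+\frac1B\Big)+\frac1M .$$

This is the analogue, for nets and integer states, of the worst-case estimate of [LLT08]. When $\Lambda<1$, it bounds the error uniformly in $n$.

## 4 Conclusions

We have proved the bound of Lécot and Tuffin with its original hypotheses and constant, for finite and infinite state spaces alike. Each of the three features of the method accounts for one inequality: sorting gives (6), the net property gives (7), and the condition on $P$ gives (8).

The proof of (6) uses only the fact that a test set splits few blocks. It would therefore be natural to try the same subsampling argument on multidimensional schemes such as that of [ELLN10]. We have not done so here.
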